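# Benign Overfitting beyond the Learning Rate Conditions: Even Denominators and a Dilogarithm Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classifier gradient descent on the logistic loss returns when its learning rate exceeds the bounds used in the theory of benign overfitting. The data are $n$ samples from a mixture with centers $\pm\mu$, $\alpha$ sub-exponential inputs and label noise rate $\eta$. The dimension satisfies $p\gtrsim n(\log n)^{2/\alpha}$, and $p/n\lesssim\|\mu\|^2\lesssim p$.

The answer is arithmetic. In an explicit short interval around the empirical noise rate, take the fraction with the smallest even denominator. Half of its denominator is the exact time of interpolation. If the fraction lies above the noise rate, overfitting is benign from then on. If it lies below, the interpolating classifier has test error close to $1-\eta$ until an exponentially late time, whose exponent we identify. For a strong signal and a random noise rate, the second outcome has limiting probability $6L(\eta)/\pi^2$, where $L$ is the Rogers dilogarithm. The times and the probability do not depend on $\alpha$.

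## 1 Introduction

A model can fit every label of a noisy training set and still predict almost optimally. This is called benign overfitting. For classification, the basic example is a linear classifier trained by gradient descent on a two-component mixture with flipped labels [3].

Okudo and Kobayashi [11] extended this example to $\alpha$ sub-exponential inputs and made the learning rate $\beta$ part of the question. They proved benign overfitting under an explicit upper bound on $\beta$, and their simulations suggest that it can fail for larger $\beta$. On the other hand, gradient descent on non-degenerate separable data converges in direction to the maximum margin classifier for every constant learning rate [16]. A failure caused by the learning rate must therefore be a finite-time effect.

We ask: **at a large learning rate, for which noise rates does overfitting fail to be benign, and how long does the failure last?**

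Let $v\asymp p$ be the total variance of a cluster, and let $M=n\|\mu\|^2/v$. The theorem of [11] assumes that $M$ is small, but its simulations do not: the setting with $p=4000$ and shape parameter $0.8$ has $M\approx6.4$. We treat the range $1\le M\le n$.

Let $\hat\eta$ be the fraction of flipped training labels. We show that training is governed by the reduced fraction with the smallest even denominator in
$$
\left[\frac{M\hat\eta}{M+1},\ \frac{M\hat\eta+1}{M+1}\right].
$$
This fraction determines when the data are interpolated, whether the interpolator predicts the clean label or its negation, and when a negated classifier recovers (Theorem 3).

The outcome is not monotone in the noise rate. For example, take $M=50$, $p\gg n^2$ and a constant learning rate. With 20% noise, the test error at interpolation tends to $0.2$. With 10% noise, it is close to $0.9$ for half of all training sets (Corollary 4). As $M$ grows, the two outcomes interlace more and more finely, and we compute their limiting frequencies along the training path (Theorem 6).

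### 1.1 Related works

**Benign overfitting in mixtures:** Chatterji and Long [3] and Okudo and Kobayashi [11] analyze the limit of gradient descent with a small learning rate and small $M$. Hashimoto et al. [8] prove benign overfitting of the maximum margin classifier for strong signals under moment conditions. Buna et al. [1] study early-stopped iterates with a learning rate that ensures descent. These results do not describe finite iterates at large learning rates.

**Large learning rates:** Wu et al. [15] show that the loss oscillates and then decreases monotonically. Crawshaw and Liu [5] sharpen the transition time in two dimensions. Tyurin [14] shows that as $\beta\to\infty$, the rescaled iterates converge to a batch perceptron whose first step has weight $1/2$. Our Lemma 10 is a quantitative form of this reduction. Our Lemma 11 uses the familiar descent estimate for the monotone phase. These works concern optimization, whereas we determine the test error.

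**Smallest denominators:** Chen and Haynes [2] and Marklof [9] study the smallest denominator in a random short interval. Cobeli and Zaharescu [4] study Farey fractions with even denominators. We use the standard tools of this area, Farey neighbors and Kloosterman sums, to find the *position* of the selected fraction in its interval. We are not aware of an earlier computation of this law, or of an earlier link between it and generalization.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $x_+=\max(x,0)$.

### 2.2 $\alpha$ sub-exponential random variable

**Definition 1.** For $\alpha\in(0,2]$, a random variable $X$ is $\alpha$ sub-exponential if
$$
\|X\|_{\psi_\alpha}:=\inf\{t>0:\mathbb E\exp(|X/t|^\alpha)\le2\}<\infty .
$$

### 2.3 Data generation process

We use the model of [11] with independent label flips.

1. The clean label $\tilde y$ is uniform on $\{\pm1\}$.
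2. Independently, $q\in\mathbb R^p$ has independent mean-zero coordinates with $\psi_\alpha$ norm at most $1$, and $v:=\mathbb E\|q\|^2\ge\kappa p$.
3. The input is $x=Uq+\tilde y\mu$, where $U$ is a fixed orthogonal matrix.
4. Independently of the above, $y=-\tilde y$ with probability $\eta$, and $y=\tilde y$ otherwise.

Given $n$ independent samples, let $\mathcal C$ and $\mathcal N$ index the clean and the flipped ones. Put
$$
\hat\eta=|\mathcal N|/n,\qquad M=n\|\mu\|^2/v,\qquad m=M+1 .
$$

### 2.4 Gradient descent

The iterates are
$$
\theta^{(0)}=0,\qquad \theta^{(t+1)}=\theta^{(t)}-\beta\nabla R(\theta^{(t)}),\qquad R(\theta)=\sum_{i=1}^n\log(1+e^{-y_i\theta\cdot x_i}).
$$
We say that $\theta$ *interpolates* if $y_i\theta\cdot x_i>0$ for all $i$. Its test error is $\mathrm{Err}(\theta)=\mathbb P[y\,\theta\cdot x\le0]$.

### 2.5 Assumptions

**Definition 2.** For $\eta\in(0,1)$, let $W=[w_-,w_+]=[M\eta/m,\ (M\eta+1)/m]$. Let $\tau(\eta,M)$ be the least $t\ge1$ for which $W$ contains a fraction $h/(2t)$ with $h$ odd. Call this fraction $f(\eta,M)$. The pair $(\eta,M)$ is *$\zeta$-regular* if
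$$
|h/2-tw_\pm|\ge\zeta\tau/m\qquad\text{for all odd }h\text{ and }1\le t\le\tau .
$$

By minimality, $f$ is in lowest terms. It is also unique: if $h/k$ and $(h+2)/k$ lie in $(0,1)$, then $h/(k-2)$ lies between them.

Regularity excludes near-ties at the endpoints. Whenever $f$ is not an endpoint of $W$, the pair is $\zeta$-regular for some $\zeta>0$. Moving $\eta$ by at most $\zeta/(2m)$ then preserves $f$ and $\tau$, and leaves the pair $(\zeta/2)$-regular.

Fix $\alpha$, $\kappa$, $\zeta\in(0,1)$ and $\eta_0>0$, and let $\eta\in[\eta_0,\frac12-\eta_0]$. Unless stated otherwise, $f$ and $\tau$ are evaluated at $(\hat\eta,M)$. For a large constant $C=C(\alpha,\kappa,\zeta,\eta_0)$, we assume:

- **(A1)** $\delta\in(0,1/C)$;
- **(A2)** $n\ge C\log(1/\delta)$;
- **(A3)** $p\ge Cn(\log(n/\delta))^{2/\alpha}$;
- **(A4)** $1\le M\le n$;
- **(A5)** $\beta\ge C\log n/(\tau v)$.

Assumption (A3) is nearly linear in $n$, whereas [11] requires a quadratic dimension. Assumption (A5) is a *lower* bound. When $p\gg n\log n$, it holds for every constant learning rate, whether the loss is summed or averaged.

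## 3 Main results

### 3.1 Generalization bound

**Theorem 3.** There is $c=c(\alpha,\kappa,\zeta,\eta_0)>0$ such that, under (A1)–(A4), the following holds with probability at least $1-\delta$. Suppose that $(\hat\eta,M)$ is $\zeta$-regular, and let $\beta$ be any learning rate satisfying (A5). Put
$$
E=2\exp\left(-c(p/n)^{\alpha/2}\right),\qquad T=\exp\left(\beta v\tau\,\frac{\hat\eta(1-f)}{1-\hat\eta}\right).
$$

1. The iterate $\theta^{(t)}$ interpolates if and only if $t\ge\tau$.
2. If $f\ge\hat\eta+\zeta/m$, then $\mathrm{Err}(\theta^{(t)})\le\eta+E$ for all $t\ge\tau$.
3. If $f\le\hat\eta-\zeta/m$, then
$$
\mathrm{Err}(\theta^{(t)})\ge1-\eta-E\quad\text{for }\tau\le t\le T^{1-\zeta},
$$
$$
\mathrm{Err}(\theta^{(t)})\le\eta+E\quad\text{for }t\ge T^{1+\zeta}.
$$

We call the first behavior in item 3 *inverted*. For a constant learning rate, it lasts for a number of steps exponential in $p$. The training loss is tiny and decreasing throughout this period (Lemma 11). The tail parameter $\alpha$ affects the required dimension and the accuracy $E$, but it does not enter $\tau$, $f$ or $T$.

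**Corollary 4.** Fix $M\ge1$ and $\eta=1/k$ with an integer $k\ge3$. Let $n\to\infty$ with $p/(n(\log n)^{2/\alpha})\to\infty$ and $\beta p/\log n\to\infty$.

1. If $k$ is odd and $f(\eta,M)$ is not an endpoint of $W$, then $\sup_{t\ge\tau}|\mathrm{Err}(\theta^{(t)})-\eta|\to0$ in probability.
2. Let $k$ be even, $M>k(k-3)/2$ and $p/n^2\to\infty$. With probability tending to one, interpolation begins at step $k/2$. For some $c>0$, uniformly over $k/2\le t\le e^{c\beta p}$, the test error is $\eta+o(1)$ with probability tending to $1/2$, and $1-\eta-o(1)$ with probability tending to $1/2$.

### 3.2 Learning rate and the frequency of inversion

We next let $M\to\infty$. The Rogers dilogarithm is
$$
L(\eta)=-\frac12\int_0^\eta\left(\frac{\log x}{1-x}+\frac{\log(1-x)}{x}\right)dx,\qquad L(1)=\frac{\pi^2}{6}.
$$
For $x,\gamma\in(0,1)$, define
$$
\chi(\gamma)=\gamma-\frac1{2(\lceil1/\gamma\rceil-1)},\qquad Q(x,\gamma)=\frac1{\max\{x\chi(\gamma),\,(1-x)\chi(1-\gamma)\}}.
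$$

**Proposition 5.** Let $\eta$ be uniform on an interval in $(0,1)$, and evaluate $f,\tau,w_-$ at $(\eta,M)$. As $M\to\infty$, the triple $(\eta,\ m(f-w_-),\ 4\tau^2/m)$ converges in distribution. In the limit, the last two coordinates $(x,y)$ are independent of $\eta$ and have density
$$
\frac1{\pi^2}\int_0^1\mathbf 1\{y<Q(x,\gamma)\}\,d\gamma\qquad\text{on }(0,1)\times(0,\infty).
$$
The distribution function of $x$ is $6L/\pi^2$.

Thus $\tau$ is typically of order $\sqrt M$, and the natural scale of the learning rate is $1/(v\sqrt M)=1/(\|\mu\|\sqrt{nv})$.

**Theorem 6.** Draw $\eta$ uniformly from a compact interval $I\subset(0,1/2)$, and then draw the data. Let $n\to\infty$ with
$$
\frac{p}{n(\log n)^{2/\alpha}}\to\infty,\qquad M\to\infty,\qquad \frac Mn\to0,\qquad\frac{\beta\|\mu\|\sqrt{nv}}{\log n}\to\infty .
$$
Let $t_n\ge n$ satisfy $\log t_n/(\beta\|\mu\|\sqrt{nv})\to s\in[0,\infty]$. Then $\theta^{(t_n)}$ interpolates with probability tending to one, and
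$$
\big(\eta,\ \mathrm{Err}(\theta^{(t_n)})\big)\ \Rightarrow\ \big(\eta,\ \eta+(1-2\eta)V\big),
$$
where $V\in\{0,1\}$ and
$$
\mathbb P[V=1\mid\eta]=\frac1{\pi^2}\int_0^\eta\!\!\int_0^1\left(Q(x,\gamma)-\frac{4s^2}{\eta^2}\right)_+d\gamma\,dx .
$$
This probability is $0$ for $s=\infty$. For $s=0$, which includes every polynomially bounded $t_n$, it is
$$
\mathbb P[V=1\mid\eta]=\frac6{\pi^2}L(\eta).
$$

When $M\gg(\log n)^2$, the theorem covers learning rates much smaller than $1/p$. Hence the rule $\beta=O(1/p)$, obtained in [11] for weak signals and fixed $n$, does not guarantee benign overfitting in polynomial time for strong signals.

## 4 Sketch of proof of Theorem 3

The lemmas of this section are proved in Appendix B.1. The first reduces the test error to alignment with $\mu$.

**Lemma 7.** There is $c_\alpha>0$ such that $\mathrm{Err}(\theta)$ is within $2\exp(-c_\alpha|\theta\cdot\mu|^\alpha/\|\theta\|^\alpha)$ of $\eta$ if $\theta\cdot\mu>0$, and of $1-\eta$ if $\theta\cdot\mu<0$.

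We rescale by setting
$$
B=\beta v,\qquad \nu=\frac{\mu}{\sqrt v},\qquad \xi_i=\frac{y_iUq_i}{\sqrt v},\qquad z_i=s_i\nu+\xi_i,\qquad\phi_t=\frac{\theta^{(t)}}{\beta\sqrt v},
$$
where $s_i=1$ on $\mathcal C$ and $s_i=-1$ on $\mathcal N$. Then $\|\nu\|^2=M/n$, and
$$
\phi_{t+1}=\phi_t+\sum_ig_iz_i,\qquad g_i=\frac1{1+e^{Bu_i}},\qquad u_i=\phi_t\cdot z_i .
$$

We compare $\phi_t$ with vectors that have one coefficient per group. For $a,b\ge0$, define
$$
Z(a,b)=a\sum_{i\in\mathcal C}z_i+b\sum_{i\in\mathcal N}z_i,\qquad r=(1-\hat\eta)a-\hat\eta b .
$$
The *ideal margins* are $U_{\mathcal C}=a+Mr$ and $U_{\mathcal N}=b-Mr$, and $U_i$ denotes the one for the group of $i$. They satisfy
$$
U_{\mathcal C}+U_{\mathcal N}=a+b,\qquad mr=U_{\mathcal C}-\hat\eta(a+b).\tag{1}
$$
Both equal $1$ at
$$
(\bar a,\bar b)=\big(1+2M\hat\eta,\ 1+2M(1-\hat\eta)\big)/m,
$$
and $\bar a+\bar b=2$. For $A\in\{\mathcal C,\mathcal N\}$, write $\xi_A=\sum_{i\in A}\xi_i$.

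**Lemma 8.** Fix $\varepsilon\in(0,1)$. For large enough $C$, the following hold with probability at least $1-\delta$.

1. $|\hat\eta-\eta|\le\eta_0/2$.
2. $\|z_i\|\le3$, $\|\xi_A\|^2\le2n$ and $|z_i\cdot\nu-s_iM/n|\le\varepsilon M/n$ for all $i$ and $A$.
3. For all $a,b\ge0$ and all $i$,
$$
|Z(a,b)\cdot\nu-Mr|\le\varepsilon\sqrt{M/n}\,(a+b),\qquad|Z(a,b)\cdot z_i-U_i|\le\varepsilon\big(3(a+b)+|U_i|\big).
$$

From now on, $C_1$ denotes a constant depending only on $\eta_0$, and $c_1>0$ one depending only on $\eta_0$ and $\zeta$. Both may change between lines. We choose $\omega\le\zeta\eta_0/20$ sufficiently small in terms of $\eta_0$ and $\zeta$. We then take $C$ so large that Lemma 8 applies with $\varepsilon=\omega$, that $n\ge1/\omega$, and that
$$
K:=e^{B\omega\tau}\ge n^{12}.
$$
We work on the event of Lemma 8 and assume $\zeta$-regularity.

**Before interpolation.** Start a walk at $(a_1,b_1)=(\frac12,\frac12)$. At each step, add $1$ to $a$ if $U_{\mathcal C}<0$, add $1$ to $b$ if $U_{\mathcal N}<0$, and stop otherwise. By (1), the two margins cannot both be negative. The variable $r$ performs a circle rotation, which is the source of the arithmetic.

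**Lemma 9.** The walk stops at time $\tau\le M+2$, at $(a_\tau,b_\tau)=(\tau f,\ \tau(1-f))$.

**Lemma 10.** For $1\le t\le\tau$, we have $\|\phi_t-Z(a_t,b_t)\|\le n^{-9}$. Each $u_i$ has the sign of $U_i$, and $|u_i|\ge\zeta\tau/2$.

**After interpolation.** Let $R_t=R(\theta^{(t)})$, and let $\ell_\tau$ be the smaller ideal margin at $(a_\tau,b_\tau)$. For $t\ge\tau$, put
$$
\ell_t=\ell_\tau+B^{-1}\log(R_\tau/R_t).
$$
The next lemma shows that $\ell_t$ is essentially the smallest margin, and that the gradient is carried by margins near this level.

**Lemma 11.** For $t\ge\tau$, we have $R_{t+1}\le R_t\le K^{-9}$ and $0\le\ell_{t+1}-\ell_t\le K^{-8}$. Moreover,
$$
|\ell_t-\max(\ell_\tau,\ B^{-1}\log t)|\le C_1\omega\tau,\tag{2}
$$
$$
\min_iu_i\ge\ell_t-C_1\omega\tau,\qquad\sum_ig_iu_i\le(\ell_t+C_1\omega\tau)\sum_ig_i.\tag{3}
$$
For $\tau\le t\le K$, we also have $\|\phi_t-Z(a_\tau,b_\tau)\|\le n^{-8}$.

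Define a continuous path $(a(\ell),b(\ell))$ for $\ell\ge\ell_\tau$, starting from $(a_\tau,b_\tau)$.

- In the *first stage*, raise only the coefficient of the group with the smaller ideal margin, so that this margin equals $\ell$. The other margin decreases. The stage ends when the two meet, at a level at most $\tau$.
- In the *second stage*, set $(a(\ell),b(\ell))=\ell(\bar a,\bar b)$.

Write $r(\ell)$ for the value of $r$ on the path, and put $\sigma_t=\tau+\ell_t$.

**Lemma 12.** For $t\ge\tau$,
$$
\|\phi_t\|\le C_1\sqrt n\,\sigma_t,\qquad|\phi_t\cdot\nu-Mr(\ell_t)|\le C_1\sqrt\omega\,\sigma_t .
$$

The proof adapts the monotonicity estimate for Moreau's sweeping process [10]. It needs concentration only for the vectors $Z(a,b)$, which is why a nearly linear dimension suffices.

**Lemma 13.** If $f\ge\hat\eta+\zeta/m$, then $Mr(\ell_t)\ge c_1\sigma_t$ for all $t\ge\tau$. If $f\le\hat\eta-\zeta/m$, then $Mr(\ell_t)\le-c_1\sigma_t$ for $\tau\le t\le T^{1-\zeta}$, and $Mr(\ell_t)\ge c_1\sigma_t$ for $t\ge T^{1+\zeta}$.

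*Proof of Theorem 3.* Before time $\tau$, Lemmas 9 and 10 show that one whole group is misclassified. From time $\tau$ on, $R_t<\log2$, so every sample is classified correctly. This proves item 1.

For small $\omega$, Lemmas 12 and 13 give the sign of $\theta^{(t)}\cdot\mu$ in each of the stated time ranges. They also give
$$
\frac{|\theta^{(t)}\cdot\mu|}{\|\theta^{(t)}\|}=\sqrt v\,\frac{|\phi_t\cdot\nu|}{\|\phi_t\|}\ge c_1\sqrt{v/n}.
$$
Items 2 and 3 follow from Lemma 7 and $v\ge\kappa p$. ∎

## 5 Examples

The values in this section are evaluations of our formulas, not simulations.

**Example 1: increasing the signal.** For $\hat\eta=0.27$, Theorem 3 gives the following.

| $M$ | $W$ (rounded) | $f$ | $\tau$ | Outcome |
|---|---|---|---|---|
| 2 | $[0.180,\,0.513]$ | $1/2$ | 1 | benign |
| 5 | $[0.225,\,0.392]$ | $1/4$ | 2 | inverted |
| 15 | $[0.253,\,0.316]$ | $3/10$ | 5 | benign |
| 150 | $[0.268,\,0.275]$ | $7/26$ | 13 | inverted |

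For almost every $\eta\in(0,1/2)$, the sign of $f(\eta,M)-\eta$ changes infinitely often as $M$ runs through the integers. Indeed, by Proposition 5, each sign eventually occupies a proportion at least $c(\eta_0)>0$ of any subinterval of $[\eta_0,\frac12-\eta_0]$. So does the set where that sign recurs infinitely often. By the Lebesgue density theorem, this set has full measure.

**Example 2: frequency of inversion.** For $\eta=0.05$, $0.1$ and $0.25$, the probability $6L(\eta)/\pi^2$ is about $0.08$, $0.14$ and $0.28$. Averaged over noise rates near $0.1$, the limiting test error in polynomial time is therefore about $0.21$.

## 6 Conclusion

For large learning rates, we obtained the following.

1. One fraction determines the interpolation time and whether the interpolator is benign or inverted.
2. An inverted classifier recovers at an explicit exponential time.
3. For strong signals, inversion has frequency $6L(\eta)/\pi^2$, whatever the tail parameter.

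Two questions remain open.

1. For typical $\eta$, we do not cover learning rates between the classical scale $1/(n\|\mu\|^2)$ and $\log n/(\|\mu\|\sqrt{np})$.
2. The parity condition comes from the zero initialization, and the rotation comes from constant full-batch steps. We do not know the limit laws for other initializations or schedules.

## References

[1] A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.

[2] H. Chen and A. Haynes. Expected value of the smallest denominator in a random interval of fixed radius. *Int. J. Number Theory* 19, 2023.

[3] N. S. Chatterji and P. M. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *JMLR* 22, 2021.

[4] C. Cobeli and A. Zaharescu. A density theorem on even Farey fractions. arXiv:math/0511362, 2005.

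[5] M. Crawshaw and M. Liu. Tight bounds for logistic regression with large stepsize gradient descent in low dimension. arXiv:2602.12471, 2026.

[6] T. Estermann. On Kloosterman's sum. *Mathematika* 8, 1961.

[7] F. Götze, H. Sambale and A. Sinulis. Concentration inequalities for polynomials in α-sub-exponential random variables. *Electron. J. Probab.* 26, 2021.

[8] I. Hashimoto, S. Volgushev and P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.

[9] J. Marklof. Smallest denominators. arXiv:2310.11251, 2023.

[10] J. J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.

[11] K. Okudo and K. Kobayashi. Benign overfitting under learning rate conditions for α sub-exponential inputs. arXiv:2409.00733, 2024.

[12] H. Sambale. Some notes on concentration for α-subexponential random variables. *High Dimensional Probability IX*, 2023.

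[13] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR* 19, 2018.

[14] A. Tyurin. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. arXiv:2412.08424, 2024.

[15] J. Wu, P. L. Bartlett, M. Telgarsky and B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

[16] J. Wu, V. Braverman and J. D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*, 2023.

# Supplementary Materials

## A Concentration inequalities

We use two known inequalities, in the forms quoted in [11]. Let $X\in\mathbb R^d$ have independent mean-zero coordinates with $\psi_\alpha$ norm at most $1$. The constant $c_\alpha>0$ depends only on $\alpha\in(0,2]$.

**Proposition 14 ([7]).** For $a\ne0$ and $t>0$,
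$$
\mathbb P[|a\cdot X|\ge t\|a\|]\le2e^{-c_\alpha t^\alpha}.
$$

**Theorem 15 (Hanson–Wright inequality for the identity matrix, [12]).** For $t>0$,
$$
\mathbb P\left[\,\big|\|X\|^2-\mathbb E\|X\|^2\big|\ge t\,\right]\le2\exp\left(-c_\alpha\min(t^2/d,\ t^{\alpha/2})\right).
$$

## B Missing proofs

### B.1 Proofs of the lemmas in Section 4

#### Proof of Lemma 7

We have $\tilde y\,\theta\cdot x=\theta\cdot\mu+\tilde y\,\theta\cdot Uq$. So the prediction equals $\tilde y\,\mathrm{sign}(\theta\cdot\mu)$ unless $|\theta\cdot Uq|\ge|\theta\cdot\mu|$. Proposition 14 bounds the probability of this event. ∎

#### Proof of Lemma 8

Item 1 follows from Hoeffding's inequality and (A2).

Condition on all clean and observed labels, which are independent of the $q_i$. Let $C'$ denote constants depending on $\alpha$ and $\kappa$, and put $\Lambda=(\log(n/\delta))^{1/\alpha}$. Each of the following $O(n)$ estimates fails with probability at most a small multiple of $\delta/n$.

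By Theorem 15 and (A3), $|\|\xi_i\|^2-1|\le\varepsilon/2$.

The vector $n^{-1/2}\sum_{j\in A\setminus\{i\}}y_jq_j$ has independent mean-zero coordinates. Their $\psi_\alpha$ norms are at most $C'$ by Proposition 14. Theorem 15 therefore gives $\|\sum_{j\in A\setminus\{i\}}\xi_j\|\le C'\sqrt n$. This sum is independent of $\xi_i$. Three applications of Proposition 14 now give
$$
\Big|\xi_i\cdot\sum_{j\in A\setminus\{i\}}\xi_j\Big|\le C'\Lambda\sqrt{\frac nv},\qquad
|\nu\cdot\xi_i|\le C'\Lambda\sqrt{\frac M{nv}},\qquad
|\nu\cdot\xi_A|\le C'\Lambda\sqrt{\frac Mv}.
$$
By (A3), $C'\Lambda\sqrt{n/v}\le\varepsilon/2$. Since $M\ge1$, we obtain
$$
|\xi_i\cdot\xi_A-\mathbf 1\{i\in A\}|\le\varepsilon,\qquad|\nu\cdot\xi_i|\le\varepsilon M/n,\qquad|\nu\cdot\xi_A|\le\varepsilon\sqrt{M/n}.
$$
Item 2 follows, using $\|\nu\|\le1$ and $\|\xi_A\|^2=\sum_{i\in A}\xi_i\cdot\xi_A$.

For item 3, write $Z=Z(a,b)=nr\nu+a\xi_{\mathcal C}+b\xi_{\mathcal N}$. The bound on $Z\cdot\nu$ is immediate. Also,
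$$
Z\cdot z_i=s_iZ\cdot\nu+nr\,\nu\cdot\xi_i+(a\xi_{\mathcal C}+b\xi_{\mathcal N})\cdot\xi_i
$$
differs from $U_i$ by at most $2\varepsilon(a+b)+\varepsilon M|r|$. Finally, $M|r|\le|U_i|+a+b$. ∎

#### Proof of Lemma 9

Along the walk, $a_t\in\mathbb Z+\frac12$, $a_t+b_t=t$ and $r_t=a_t-\hat\eta t$. By (1),
$$
U_{\mathcal C}=mr_t+\hat\eta t=m(a_t-tw_-),\qquad U_{\mathcal N}=(1-\hat\eta)t-mr_t=m(tw_+-a_t).\tag{4}
$$
So the walk stops exactly when $a_t/t\in W$, that is, when
$$
r_t\in\tfrac tm[-\hat\eta,\ 1-\hat\eta].\tag{5}
$$
In particular, it cannot stop before time $\tau$.

If $U_{\mathcal C}<0$, then $r_t<0$ and $r_{t+1}=r_t+1-\hat\eta$. If $U_{\mathcal N}<0$, then $r_t>0$ and $r_{t+1}=r_t-\hat\eta$. Since $r_1=\frac12-\hat\eta$, we always have $r_t\in(-\hat\eta,1-\hat\eta)$. Hence (5) holds as soon as $t\ge m$. This gives $\tau\le\lceil m\rceil\le M+2$, and shows that the walk stops at $\tau$ if $\tau\ge m$.

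Suppose that $\tau<m$. The number $\tau(f-\hat\eta)$ lies in the interval (5) for $t=\tau$, hence in $[-\hat\eta,1-\hat\eta]$. It differs from $r_\tau$ by an integer, so it equals $r_\tau$. Again the walk stops at $\tau$.

In both cases $a_\tau/\tau=f$, by uniqueness of $f$. ∎

#### Proof of Lemma 10

We prove by induction that $\|\phi_t-Z(a_t,b_t)\|\le3(t-1)n^{-11}$. For $t\le\tau\le n+2$, this is at most $n^{-9}$. At $t=1$ the two vectors are equal.

By (4) and regularity, $|U_i|\ge\zeta\tau$. The induction hypothesis and Lemma 8 give
$$
|u_i-U_i|\le\omega(3\tau+|U_i|)+n^{-9}\le|U_i|/2.\tag{6}
$$
This proves the claims about $u_i$. It also gives
$$
|g_i-\mathbf 1\{U_i<0\}|\le e^{-B\zeta\tau/2}\le n^{-12}.
$$
Since $\|z_i\|\le3$, the gradient step differs from the step of the walk by at most $3n^{-11}$. ∎

#### Proof of Lemma 11

The argument is a quantitative version of the $1/t$ decay of the loss [13, 15].

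We have $K^{-1}\le B\le K^2$, because $12\log n\le B\omega\tau\le K$, $\tau\le n+2$ and $1/\omega\le n$. Lemma 10 gives $R_\tau\le ne^{-B\zeta\tau/2}\le K^{-9}$.

Suppose that $R_t\le K^{-9}$. All margins are then positive, so
$$
g_i\le\log(1+e^{-Bu_i})\le e^{-Bu_i}\le2g_i .
$$
Thus $\Gamma:=\sum_ig_i$ lies in $[R_t/2,R_t]$.

By Lemma 8, the vector $\bar Z=Z(\bar a,\bar b)$ satisfies
$$
\tfrac12\le\bar Z\cdot z_i\le2\quad\text{for all }i,\qquad\text{and hence}\quad\|\bar Z\|^2\le4n.\tag{7}
$$
Therefore the step $d=\phi_{t+1}-\phi_t$ satisfies $\Gamma/(4\sqrt n)\le\|d\|\le3\Gamma$.

Each $Bu_i$ changes by at most $9BR_t\le1$ in this step. The second derivative of $\log(1+e^{-x})$ is at most $e^{-x}$. Convexity and Taylor's theorem give
$$
R_t-B\|d\|^2\le R_{t+1}\le R_t-B\|d\|^2+C_1B^2R_t\|d\|^2\le R_t-\tfrac12B\|d\|^2 .
$$
By induction, $R_t$ is nonincreasing for $t\ge\tau$, and
$$
K^{-3}\le\frac{B}{128n}\le\frac1{R_{t+1}}-\frac1{R_t}\le18B\le K^3.\tag{8}
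$$
In particular, $\ell_{t+1}-\ell_t\le18R_t\le K^{-8}$. Each step has norm at most $3K^{-9}$, which together with Lemma 10 proves the last claim of the lemma.

At time $\tau$ the ideal margins lie in $[0,\tau]$, so (6) gives $|u_i-U_i|\le5\omega\tau$. Also, $R_\tau$ lies between $\frac12e^{-B\min_iu_i}$ and $ne^{-B\min_iu_i}$. Hence, first for $t=\tau$ and then by the definition of $\ell_t$ for all $t\ge\tau$,
$$
|\ell_t-B^{-1}\log(1/R_t)|\le6\omega\tau.\tag{9}
$$
Summing (8) and using $1/R_\tau\ge\tau$ gives
$$
\max(1/R_\tau,\ tK^{-3})\le1/R_t\le1/R_\tau+tK^3 .
$$
With (9), this proves (2).

The first part of (3) follows from $e^{-Bu_i}\le2R_t$ and (9). For the second part, Jensen's inequality gives
$$
B\sum_ig_iu_i\le\sum_ig_i\log(1/g_i)\le\Gamma\log(n/\Gamma)\le\Gamma\log(2n/R_t),
$$
and we apply (9) again. ∎

#### Proof of Lemma 12

**Step 1: properties of the path.** Raising $a$ by one raises $U_{\mathcal C}$ by $1+M(1-\hat\eta)$ and lowers $U_{\mathcal N}$ by $M(1-\hat\eta)$. Raising $b$ by one raises $U_{\mathcal N}$ by $1+M\hat\eta$ and lowers $U_{\mathcal C}$ by $M\hat\eta$. This gives the following.

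- The coefficients are nondecreasing and $2$-Lipschitz in $\ell$, and $a+b\le2(\tau+\ell)$. In the first stage, their slopes are at most $C_1/M$.
- The ideal margins are $1$-Lipschitz and lie in $[\ell,\tau+\ell]$.
- A coefficient increases only while the ideal margin of its group equals $\ell$.

Let $Z_t=Z(a(\ell_t),b(\ell_t))$. By Lemma 8,
$$
|Z_t\cdot z_i-U_i(\ell_t)|\le7\omega\sigma_t,\qquad|Z_t\cdot\nu-Mr(\ell_t)|\le2\omega\sigma_t,\qquad\|Z_t\|\le C_1\sqrt n\,\sigma_t.\tag{10}
$$
The last bound follows from the first by expanding one factor of $Z_t\cdot Z_t$.

Write $Z_{t+1}-Z_t=\sum_ih_iz_i$, where $h_i\in[0,2K^{-8}]$ is the increment of the coefficient of sample $i$. If $h_i>0$, then $U_i(\ell_t)\le\ell_t+2K^{-8}$.

**Step 2: a distance estimate.** Let $D_t=\|\phi_t-Z_t\|^2$. Then
$$
D_{t+1}-D_t=2\sum_i(g_i-h_i)(u_i-Z_t\cdot z_i)+\Big\|\sum_i(g_i-h_i)z_i\Big\|^2 .
$$
The last term is at most $9(\sum_i(g_i+h_i))^2\le\omega\sum_i(g_i+h_i)$. By (3) and (10),
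$$
\sum_ig_i(u_i-Z_t\cdot z_i)\le C_1\omega\sigma_t\sum_ig_i-\sum_ig_i\big(U_i(\ell_t)-\ell_t\big),
$$
$$
-\sum_ih_i(u_i-Z_t\cdot z_i)\le C_1\omega\sigma_t\sum_ih_i .
$$
Now fix $t$ and write $\sigma=\sigma_t$. Let $G$ and $H$ be the sums of all $g_i$ and all $h_i$ over the steps $\tau\le j<t$. Since $\sigma_j\le\sigma$, summation gives
$$
D_t+2\sum_{j=\tau}^{t-1}\sum_ig_i^{(j)}\big(U_i(\ell_j)-\ell_j\big)\le n^{-18}+C_1\omega\sigma(G+H).\tag{11}
$$
Every term on the left is nonnegative, and $H\le2n\sigma$.

Up to a vector of norm at most $n^{-9}$, the difference $\phi_t-Z_t$ is the sum of all the terms $(g_i-h_i)z_i$. Taking its inner product with $\bar Z$ and using (7) gives
$$
G/2\le2H+2\sqrt n\,(\sqrt{D_t}+1).
$$
Together with (11), this implies $G\le C_1n\sigma$, and then
$$
D_t\le C_1\omega n\sigma^2.\tag{12}
$$
The bound on $\|\phi_t\|$ follows.

By (10), it remains to show that $\rho:=(\phi_t-Z_t)\cdot\nu$ satisfies $|\rho|\le C_1\sqrt\omega\,\sigma$. We distinguish two cases.

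**Case 1: both ideal margins at $\ell_t$ are at most $\ell_t+\sqrt\omega\,\sigma$.** By (3) and (10),
$$
(\phi_t-Z_t)\cdot z_i\ge-C_1\sqrt\omega\,\sigma\qquad\text{for every }i.
$$
The averages of $z_i$ over $\mathcal C$ and over $\mathcal N$ are within $C_1/\sqrt n$ of $\nu$ and of $-\nu$, by Lemma 8. Averaging over each group and using (12) gives $\pm\rho\ge-C_1\sqrt\omega\,\sigma$.

**Case 2: some group $A$ has $U_A(\ell_t)-\ell_t>\sqrt\omega\,\sigma$.** The path is then in its first stage, and the coefficient of $A$ has not moved. Hence $H\le C_1n\sigma/M$. Also, $U_A(\ell_j)-\ell_j>\sqrt\omega\,\sigma$ at all earlier steps, since this gap decreases along the first stage.

Split $G=G_A+G'$ according to the two groups. For small $\omega$, (11) yields
$$
D_t+\sqrt\omega\,\sigma G_A\le n^{-18}+C_1\omega\sigma(G'+H).\tag{13}
$$
In particular, $G_A\le G'/4+H+1$. Item 2 of Lemma 8 then gives
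$$
|\rho|\ge\frac Mn\big((1-\omega)G'-(1+\omega)(G_A+H)\big)-n^{-9}\ge\frac{MG'}{2n}-C_1\sigma .
$$
On the other hand, the Cauchy–Schwarz inequality and (13) give
$$
\rho^2\le\frac MnD_t\le C_1\omega\sigma\left(\frac{MG'}n+\sigma\right).
$$
Combining the two, $\rho^2\le C_1\omega\sigma(|\rho|+\sigma)$. Hence $|\rho|\le C_1\sqrt\omega\,\sigma$. ∎

#### Proof of Lemma 13

Along the path, put $\lambda=U_{\mathcal C}/(a+b)$. By (1),
$$
Mr=\frac Mm(a+b)(\lambda-\hat\eta).
$$
Here $M/m\ge\frac12$ and $a+b\ge\max(\tau,2\ell)\ge(\tau+\ell)/2$.

The ratio $\lambda$ starts at $\hat\eta+m(f-\hat\eta)$. It moves monotonically to $\frac12$ during the first stage and stays there. Also, $\frac12-\hat\eta\ge\eta_0/2$. Hence $Mr\ge c_1(\tau+\ell)$ throughout the second stage, and along the whole path if $f\ge\hat\eta+\zeta/m$.

Now let $f\le\hat\eta-\zeta/m$. The clean group has the smaller margin, so in the first stage $b=b_\tau$ and $a=\ell-Mr$. Solving for $r$ gives
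$$
Mr(\ell)=\frac{M(1-\hat\eta)}{1+M(1-\hat\eta)}\,(\ell-\ell^*),\qquad\ell^*=\frac{\hat\eta b_\tau}{1-\hat\eta}=\frac{\log T}B .
$$
The prefactor lies in $[\frac13,1]$. Since $Mr(\ell_\tau)\le-\zeta\tau/2$, we have $\ell_\tau\le\ell^*-\zeta\tau/2$. The level $\ell^*$ is reached in the first stage, because $r>0$ at the end of that stage. Finally, $\ell^*\ge\hat\eta\tau\ge\eta_0\tau/2$, so $T\ge K\ge\tau$.

For small $\omega$, (2) now gives
$$
\ell_t\le\ell^*-c_1\tau\quad\text{if }\tau\le t\le T^{1-\zeta},\qquad\ell_t\ge\ell^*+c_1\tau\quad\text{if }t\ge T^{1+\zeta}.
$$
Since $\sigma_t\le2\tau$ in the first stage, the lemma follows. ∎

### B.2 Proof of Corollary 4

Take $\delta=1/n$. If $f(\eta,M)$ is not an endpoint of $W$, then with probability tending to one, $(\hat\eta,M)$ has the same $f$ and $\tau$ as $(\eta,M)$ and is regular with a fixed constant.

**Odd $k$.** Run the walk with $\eta=1/k$ in place of $\hat\eta$. Each $r_t$ is an odd multiple of $1/(2k)$ lying in $(-1/k,1-1/k)$.

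Suppose that $r_\tau<0$. Then $r_\tau=-1/(2k)$, $\tau\ge2$ and $r_{\tau-1}=1/(2k)$. Condition (5) holds at time $\tau$ and fails at time $\tau-1$, so
$$
(k-1)(\tau-1)<m/2\le\tau .
$$
This is impossible for $k\ge3$ and $\tau\ge2$. Hence $f>\eta$, and item 2 of Theorem 3 applies. The matching bound $\mathrm{Err}\ge\eta$ holds for every classifier.

**Even $k$.** The point $1/k$ is interior to $W$. Every positive fraction with a smaller even denominator is at least $1/(k-2)$. This exceeds $w_+=\eta+(1-\eta)/m$ exactly when $M>k(k-3)/2$. Thus $f=\eta$ and $\tau=k/2$.

We may apply Lemma 8 with $\varepsilon\to0$ sufficiently slowly. Together with Lemma 11, it gives, uniformly over $\tau\le t\le K=e^{\omega\tau\beta v}$,
$$
\phi_t\cdot\nu=M\tau(\eta-\hat\eta)+o(n^{-1/2}),\qquad\|\phi_t\|=O(\sqrt n).
$$
The variable $\sqrt n(\eta-\hat\eta)$ has a nondegenerate centered normal limit, and $\sqrt v/n\to\infty$. So $|\theta^{(t)}\cdot\mu|/\|\theta^{(t)}\|\to\infty$ in probability, and $\theta^{(t)}\cdot\mu$ has the sign of $\eta-\hat\eta$ with probability tending to one. Lemma 7 completes the proof. ∎

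### B.3 Proof of Proposition 5

**Lemma 16.** Let $h/k\in(0,1)$ be in lowest terms, with $k\ge4$ even. Let $\bar h\in[k-1]$ be the inverse of $h$ modulo $k$, and put $\gamma=\bar h/k$. Among fractions with odd numerator and positive even denominator less than $k$, the nearest ones to the left and to the right of $h/k$ are at distances
$$
\frac1{k^2\chi(\gamma)}\qquad\text{and}\qquad\frac1{k^2\chi(1-\gamma)} .
$$

*Proof.* Write $h\bar h-h_1k=1$. Every integer pair has a unique representation
$$
(h',k')=N(h_1,\bar h)-i(h,k),
$$
and then $hk'-h'k=N$. Both $h$ and $\bar h$ are odd. So $k'$ is even and $h'$ is odd exactly when $N=2j$ is even and $i$ is odd.

The conditions $0<k'<k$ and $h'/k'<h/k$ become $i<2j\gamma<i+1$ and $j\ge1$. They force $i\ge1$. The distance between the two fractions is
$$
\frac{2j}{kk'}=\frac1{k^2\,(\gamma-i/(2j))},
$$
so we must maximize $j/i$.

Let $J=\lceil1/\gamma\rceil-1$, so that $1/(J+1)\le\gamma<1/J$. Then $j<(i+1)(J+1)/2$, and the right side is an integer. Hence
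$$
j\le\frac{(i+1)(J+1)}2-1=iJ-\frac{(i-1)(J-1)}2\le iJ .
$$
The pair $(i,j)=(1,J)$ is admissible because $\gamma\ne\frac12$. This proves the formula on the left. Replacing $h$ by $k-h$ gives the one on the right. ∎

*Proof of Proposition 5.* By conditioning, it suffices to take $\eta$ uniform on $(0,1)$.

**Step 1: the joint limit.** For a reduced fraction $h/k$ with $k\ge4$ even, put $x=m(h/k-w_-)=mh/k-M\eta$. This fraction is selected exactly when $W$ contains it and contains neither of the neighbors in Lemma 16. Equivalently,
$$
x\in[0,1]\qquad\text{and}\qquad k^2/m<Q(x,\bar h/k).
$$
Let $\Phi$ be continuous with compact support in $(0,1)^2\times(0,\infty)$. For large $M$, changing variables from $\eta$ to $x$ gives
$$
\mathbb E\,\Phi\Big(\eta,\ m(f-w_-),\ \frac{4\tau^2}m\Big)=\int_0^1\frac1M\sum_{h/k}\Phi\Big(\frac{mh/k-x}M,\ x,\ \frac{k^2}m\Big)\mathbf 1\Big\{\frac{k^2}m<Q\Big(x,\frac{\bar h}k\Big)\Big\}\,dx.\tag{14}
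$$

The Weil–Estermann bound [6] states that for integers $a,b$,
$$
\Big|\sum_{h\bmod k,\ \gcd(h,k)=1}e^{2\pi i(ah+b\bar h)/k}\Big|\le d(k)\gcd(a,b,k)^{1/2}k^{1/2},
$$
where $d$ counts divisors. For fixed $(a,b)\ne(0,0)$ this is $o(\varphi(k))$, where $\varphi$ is Euler's function. By Weyl's criterion, the points $(h/k,\bar h/k)$ equidistribute in $[0,1]^2$ as $k\to\infty$.

We also have the classical estimate $\sum_{k\le N,\ k\text{ even}}\varphi(k)\sim N^2/\pi^2$. Therefore the measure with mass $1/M$ at each point $(h/k,\bar h/k,k^2/m)$ converges vaguely to $\pi^{-2}$ times Lebesgue measure on $[0,1]^2\times(0,\infty)$.

The function $Q(x,\cdot)$ is continuous outside a countable set. The integrand in (14) is uniformly bounded, since only $k=O(\sqrt m)$ contribute. By dominated convergence, (14) tends to the integral of $\Phi$ against the stated density.

**Step 2: the law of $x$.** Let $\gamma\in[\frac1{J+1},\frac1J)$ with $J\ge2$. Then
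$$
\chi(\gamma)=\gamma-\frac1{2J},\qquad\chi(1-\gamma)=\frac12-\gamma ,
$$
and their sum $S=(J-1)/(2J)$ is constant on this interval. The substitution $u=\chi(\gamma)/S$ gives
$$
\int_{1/(J+1)}^{1/J}Q(x,\gamma)\,d\gamma=\int_{1/(J+1)}^{1/(J-1)}\frac{du}{\max\{xu,\ (1-x)(1-u)\}}.
$$
As $J$ ranges over $2,3,\dots$, the intervals on the right cover $(0,\frac12)$ twice and $(\frac12,1)$ once. By symmetry, the range $\gamma>\frac12$ gives the same integrand over intervals covering $(\frac12,1)$ twice and $(0,\frac12)$ once. Hence the density of $x$ is
$$
\frac3{\pi^2}\int_0^1\frac{du}{\max\{xu,\ (1-x)(1-u)\}}=-\frac3{\pi^2}\left(\frac{\log x}{1-x}+\frac{\log(1-x)}x\right)=\frac6{\pi^2}L'(x).
$$
The total mass is $6L(1)/\pi^2=1$. So the vague convergence of Step 1 is convergence in distribution. ∎

### B.4 Proof of Theorem 6

**Step 1: the empirical noise rate is nearly uniform.** For every $j$,
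$$
\mathbb P[\hat\eta=j/n]\le\frac1{|I|}\int_0^1\binom nj\eta^j(1-\eta)^{n-j}\,d\eta=\frac1{|I|(n+1)}.
$$
Also, $\hat\eta-\eta\to0$ in probability, so $\mathbb P[\hat\eta\in I]\to1$. Hence the law of $\hat\eta$ is within $o(1)$ in total variation of the uniform law on $I\cap n^{-1}\mathbb Z$. We can therefore couple $\hat\eta$ with a uniform variable $\eta'\in I$ so that $|\hat\eta-\eta'|\le1/n$ with probability tending to one.

**Step 2: regularity is typical.** Let $f'$ and $\tau'$ belong to $(\eta',M)$. Each endpoint $w_\pm$ is affine in $\eta'$, with slope in $[\frac12,1]$. So for every $t\ge1$ and $u>0$,
$$
\mathbb P[\mathrm{dist}(tw_\pm,\ \mathbb Z+\tfrac12)<u]\le C_Iu ,
$$
where $C_I$ depends only on $I$. For any $N\ge1$, a union bound over $t\le N\sqrt m$ gives
$$
\mathbb P[(\eta',M)\text{ is not }2\zeta\text{-regular}]\le\mathbb P[\tau'>N\sqrt m]+4C_IN^2\zeta .
$$
By Proposition 5, the right side can be made arbitrarily small for large $n$, by choosing $N$ large and then $\zeta$ small.

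Since $1/n=o(1/m)$, on the remaining event $(\hat\eta,M)$ is $\zeta$-regular, with $f=f'$ and $\tau=\tau'$.

**Step 3: applying Theorem 3.** Note that $m(f'-\eta')=m(f'-w_-)-\eta'$, where $w_-$ belongs to $\eta'$. Proposition 5 and the first two steps give
$$
\left(\eta,\ m(f-\hat\eta),\ \frac{\log T}{\beta v\sqrt M}\right)\ \Rightarrow\ \left(\eta,\ x-\eta,\ \frac\eta2\sqrt y\right),
$$
where $(x,y)$ has the density in that proposition.

Take $\delta=1/n$. The ratio $\tau/\sqrt M$ has an almost surely positive limit in distribution, and $\beta v\sqrt M/\log n\to\infty$. So for each fixed $\zeta$, (A5) holds with probability tending to one. Moreover, $t_n\ge n\ge\tau$ for large $n$, and $E\to0$.

Apply Theorem 3, let $n\to\infty$, and then let $\zeta\to0$. The events $x=\eta$ and $\eta\sqrt y=2s$ have limiting probability zero. We obtain the stated convergence with
$$
V=\mathbf 1\{x<\eta,\ y>4s^2/\eta^2\}.
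$$
Integrating the density of $(x,y)$ over this event gives the formula for $\mathbb P[V=1\mid\eta]$. For $s=0$, it equals $\mathbb P[x<\eta\mid\eta]=6L(\eta)/\pi^2$. ∎
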